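# Squared-Logarithmic Regret for Alternating Mirror Descent in Convex-Concave Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating online mirror descent (AltOMD) was recently shown to have $O(\log T)$ total regret in bilinear zero-sum games. The proof treats each round as a composition of two Hamiltonian flows, a description that fails for nonlinear payoffs. We ask how much of the guarantee depends on this structure, and find that it accounts for one factor of $\log T$. For analytic convex-concave payoffs, unmodified AltOMD has $O(\log^2T)$ total regret. This requires the regularizer assumptions of the bilinear theory and a mild condition at the boundary of the strategy sets. Negative entropy satisfies these conditions, so alternating multiplicative weights has regret $O(\log(nm)\log^2T)$. The square is necessary: for every stepsize at most one, a normalized polynomial payoff forces regret $\Omega(\log^2T/(\log\log T)^3)$. If only finitely many derivatives of the payoff are bounded, the worst-case regret is polynomial in $T$.

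## 1 Introduction

A zero-sum game can be solved by letting both players learn, because small total regret makes their average strategies an approximate equilibrium. It is therefore useful to know how much regret the simplest learning rules incur. One such rule is *alternating online mirror descent* (AltOMD), in which the players take plain mirror-descent steps in turn, with no prediction or correction.

For bilinear payoffs, Wibisono et al. (2022) proved $O(T^{1/3})$ total regret, Katona et al. (2026) proved $O(T^{1/5})$, and Nan and Kroer (2026) proved $O(\log T)$. All three results rest on the same fact. In the dual space, each player's step is an exact Hamiltonian flow, so one round nearly conserves a modified energy. Nan and Kroer obtain this energy by truncating the Baker–Campbell–Hausdorff series at order $\log T$. They control the truncation through analyticity of the conjugate regularizers.

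Their theorem thus has two ingredients, Hamiltonian structure and analyticity. Which one is responsible for the small regret? To separate them, we keep analyticity and replace the bilinear payoff by a convex-concave function. This class includes Lagrangians of convex programs and the problem of minimizing the largest of several convex losses. For AltOMD with general regularizers on this class, we know of no earlier bound beyond the standard $O(\sqrt T)$.

The obstacle is that curvature of the payoff destroys energy conservation in two opposing ways. Each player linearizes its own loss, and the resulting error adds energy according to the curvature *along the trajectory*. Convexity removes energy according to the curvature *toward the equilibrium*. With stepsize $\eta$, bounding the first effect by smoothness alone costs order $\eta^2T$. A polylogarithmic bound must pay for the first effect with the second, although they involve different directions.

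**Our result.** We prove that AltOMD with stepsize $\Theta(1/\log^2T)$ has $O(\log^2T)$ total regret in analytic convex-concave games (Theorem 3.7). The averaged strategies then have duality gap $O(\log^2T/T)$. We assume neither strong convexity nor bilinear coupling, and equilibria may lie on the boundary. For alternating multiplicative weights, the dependence on the dimension is logarithmic (Corollary 4.2).

The exponent $2$ is optimal (Theorem 4.3). In particular, the stepsize $\Theta(1/\log T)$ used for bilinear games can produce polynomial regret here. The same theorem shows that no fixed order of smoothness can replace analyticity of the payoff.

### 1.1 Related work

**Alternation in game dynamics.** The closest work is Nan and Kroer (2026), whose algorithm, regret notion and regularizer assumptions we retain. Nan et al. (2026) prove an $O(1/T)$ rate for projected alternating gradient descent-ascent in matrix games. Lee et al. (2024) show that alternation improves the complexity of unconstrained gradient descent-ascent for strongly-convex-strongly-concave payoffs.

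For general convex losses, Hait et al. (2025) obtain $\widetilde O(d^{2/3}T^{1/3})$ alternating regret in dimension $d$, and note that the usual reduction to linearized losses fails for this regret notion. Tao and Zheng (2026) and Zhang (2026) improve the bound to $O(d\log(1+T/d))$. These guarantees hold against adversaries, but the algorithms use entire loss functions and maintain distributions over the strategy set. Our result concerns self-play with one gradient per turn. Mirror-Prox (Nemirovski, 2004) and optimistic mirror descent (Rakhlin and Sridharan, 2013) attain an $O(1/T)$ gap by changing the update.

**Analytic trajectories.** We interpolate orbits of an analytic near-identity map by polynomials, following the approach of Gelfreich and Vieiro (2024) to a theorem of Neishtadt (1984). For Optimistic Hedge, Daskalakis et al. (2021) used high-order differences of the trajectory, and Dagan et al. (2026) used Markov–Bernstein inequalities on time windows. Our central estimate applies such inequalities in space as well as in time. Our lower bound uses a cyclically symmetric orbit, a device that Goujaud et al. (2023) applied to the heavy-ball method.

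## 2 Preliminaries

Let $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ be nonempty, compact and convex, and put $\mathcal Z=\mathcal X\times\mathcal Y$. We consider
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y),$$
where $f$ is differentiable near $\mathcal Z$ and convex-concave on $\mathcal Z$. Fix a saddle point $p^*=(x^*,y^*)$ and normalize $f(p^*)=0$.

**Regularizers and dual space.** Let $\psi_{\mathcal X},\psi_{\mathcal Y}$ be Legendre regularizers, relative to the affine hulls, whose domains have closures $\mathcal X,\mathcal Y$. Denote their conjugates by $F,G$. The map
$$\Phi(z)=(\nabla F(u),\nabla G(w)),\qquad z=(u,w)\in\mathbb R^n\times\mathbb R^m,$$
sends the dual space onto the relative interior of $\mathcal Z$. For a differentiable function $\ell$, write $D_\ell(x',x)=\ell(x')-\ell(x)-\langle\nabla\ell(x),x'-x\rangle$.

**Alternating mirror descent.** The strategies are $(x_k,y_k)=\Phi(z_k)$. The players' losses in round $k$ are $\ell_k=f(\cdot,y_k)$ and $\ell_k'=-f(x_{k+1},\cdot)$. With $g_k=\nabla\ell_k(x_k)$ and $g_k'=\nabla\ell_k'(y_k)$, the updates are
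$$u_{k+1}=u_k-\eta g_k,\qquad w_{k+1}=w_k-\eta g_k'.\tag{1}$$

**Regret and duality gap.** The sum of the two external regrets along the profiles $(x_{k+1},y_k)$ is
$$\operatorname{Reg}_T=\max_{(\tilde x,\tilde y)\in\mathcal Z}\sum_{k=0}^{T-1}\big(f(x_{k+1},\tilde y)-f(\tilde x,y_k)\big).$$
Let $\bar x_T$ be the average of $x_1,\dots,x_T$ and $\bar y_T$ the average of $y_0,\dots,y_{T-1}$. With $\operatorname{Gap}(x,y)=\max_{\tilde y}f(x,\tilde y)-\min_{\tilde x}f(\tilde x,y)$, Jensen's inequality gives $T\operatorname{Gap}(\bar x_T,\bar y_T)\le\operatorname{Reg}_T$.

## 3 Squared-Logarithmic Regret Bounds

### 3.1 Notation and Assumptions

Fix norms $\|\cdot\|$ on $\mathbb C^n$ and $\mathbb C^m$ that are invariant under conjugation, and let $\|\cdot\|_*$ be their duals. On product spaces we take the larger of the two component norms. The following assumptions involve constants $K\ge1$ and $\rho\in(0,1]$.

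**Assumption 3.1 (Analyticity).**

(a) The map $\Phi$ extends holomorphically to all points within dual distance $\rho$ of the real dual space, and $\|\Phi\|\le K$ there.

(b) The payoff extends holomorphically to an open set containing all complex points within distance $\rho$ of $\mathcal Z$, and $\|\nabla f\|_*\le K$ at those points. The extension is real at real points.

By Cauchy's estimates and Taylor expansion, part (a) is equivalent to the derivative growth condition of Nan and Kroer (2026), up to the values of the constants.

**Assumption 3.2 (Convexity under short reflections).** The extended payoff is convex-concave on a product of convex sets $\mathcal X'\times\mathcal Y'\supseteq\mathcal Z$ that contains $2\Phi(z)-\Phi(z')$ for all real $z,z'$ with $\|z-z'\|_*\le\rho$.

Since $\Phi$ is Lipschitz, this holds for small $\rho$ whenever $f$ is convex-concave on a neighborhood of $\mathcal Z$. For negative entropy it imposes no restriction (Proposition 4.1).

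**Assumption 3.3 (Finite initial radius).** $\Lambda_0:=\sup_{\tilde x\in\mathcal X}D_{\psi_{\mathcal X}}(\tilde x,x_0)+\sup_{\tilde y\in\mathcal Y}D_{\psi_{\mathcal Y}}(\tilde y,y_0)<\infty$.

In this section and Appendix A, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $K$ and $\rho$. They may change between occurrences.

### 3.2 Analysis

Fix $T\ge2$ and set
$$N=\lceil\log T\rceil,\qquad L=\lfloor c_0/\eta\rfloor,$$
where $c_0$ is the constant of Lemma A.1. For the analysis we continue the iteration beyond time $T$. The symbol $\sum_k$ denotes a sum over $k=L,\dots,L+T-1$. The lemmas below are proved in Appendix A.

We replace the modified energy by a discrete chain rule. Let $\lambda_{1-N},\dots,\lambda_N$ be the unique weights such that
$$\sum_j\lambda_j\big(\phi(j)-\phi(j-1)\big)=\phi'(0)\tag{2}$$
for every polynomial $\phi$ of degree at most $2N$. They satisfy $\lambda_j=\lambda_{1-j}$. Under alternation, this symmetry makes the two players' payoff terms cancel.

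What remains is the curvature along the trajectory. At lag $j$ it is $B(j)=B^x(j)+B^y(j)$, where
$$B^x(j)=\sum_kD_{\ell_k}(x_{k+j},x_k),\qquad B^y(j)=\sum_kD_{\ell_k'}(y_{k+j},y_k).$$
For a comparator $\tilde p=(\tilde x,\tilde y)$, we add to its regret the curvature toward it:
$$R(\tilde p)=\sum_k\Big[f(x_{k+1},\tilde y)-f(\tilde x,y_k)+D_{\ell_k}(\tilde x,x_k)+D_{\ell_k'}(\tilde y,y_k)\Big].$$

**Lemma 3.4 (Regret decomposition).** *Under Assumptions 3.1 and 3.3, if $L\ge4N$, then every $\tilde p\in\mathcal Z$ satisfies*
$$R(\tilde p)\le\frac{\Lambda_0}{\eta}+CL+\sum_j\lambda_jB(j).$$

*Remark 3.5.* For a bilinear payoff $B\equiv0$. Lemma 3.4 with $\eta=c/\log T$ then recovers the $O((1+\Lambda_0)\log T)$ rate of Nan and Kroer (2026) in our normalization.

The next lemma is the central estimate. It bounds the curvature along the trajectory by the curvature toward the saddle point.

**Lemma 3.6 (Curvature comparison).** *Under Assumptions 3.1 and 3.2, there is $C_1=C_1(K,\rho)$ such that $L\ge C_1N^2$ implies*
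$$\Big|\sum_j\lambda_jB(j)\Big|\le\frac{CN^4}{L^2}\big(L+R(p^*)\big).$$

The proof rescales the game toward $p^*$ by a factor $a\in(0,1]$. By convexity, the observed gradients remain approximate supporting functionals of the rescaled payoff, with total error $R(p^*)/a$. At $a=0$ the rescaled payoff is quadratic, and its curvature is easy to bound. Markov's inequality bridges the range $a\lesssim N^{-2}$, which is the source of the additional logarithm.

If $\eta\le c/\log^2T$ with $c$ small, both lemmas apply and $CN^4/L^2\le1/2$. Hence
$$R(\tilde p)\le\frac{\Lambda_0}{\eta}+CL+\frac12R(p^*)\qquad(\tilde p\in\mathcal Z).$$
Taking $\tilde p=p^*$ and substituting back gives $R(\tilde p)\le2\Lambda_0/\eta+CL$ for every comparator. The Bregman terms in $R$ are nonnegative, and moving the summation range back to $0,\dots,T-1$ costs $O(L)$. Since $L\le c_0/\eta$, we obtain the main theorem.

**Theorem 3.7 (Squared-logarithmic regret of AltOMD).** *Under Assumptions 3.1–3.3, there are $c,C>0$, depending only on $K$ and $\rho$, such that for every $T\ge2$ and $0<\eta\le c/\log^2T$,*
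$$\operatorname{Reg}_T\le\frac{2\Lambda_0+C}{\eta}.$$
*In particular, $\eta=c/\log^2T$ gives $\operatorname{Reg}_T=O((1+\Lambda_0)\log^2T)$.*

## 4 AltOMD with Negative Entropy: Upper and Lower Bounds

Let $\mathcal X=\Delta_n$ and $\mathcal Y=\Delta_m$ be simplices with the negative entropy regularizer and the $\ell_1$ norm. Then (1) is alternating multiplicative weights:
$$x_{k+1,i}\propto x_{k,i}\,e^{-\eta\,\partial_{x_i}f(x_k,y_k)},\qquad y_{k+1,j}\propto y_{k,j}\,e^{\eta\,\partial_{y_j}f(x_{k+1},y_k)}.\tag{3}$$

**Proposition 4.1 (Validity of negative entropy).** *Assumption 3.1(a) holds with $K=2$ and $\rho=1/3$. For this $\rho$, Assumption 3.2 holds with $\mathcal X'=\Delta_n$ and $\mathcal Y'=\Delta_m$. Moreover, $\Lambda_0\le\log(1/\min_ix_{0,i})+\log(1/\min_jy_{0,j})$.*

Let $\mathcal F^\omega$ be the class of convex-concave payoffs on products of simplices that satisfy Assumption 3.1(b) with $K=\rho=1$. Up to a constant scaling, it contains $\sum_jy_jf_j(x)$ for all convex quadratics $f_j$ with coefficients in $[-1,1]$. Theorem 3.7 gives the following.

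**Corollary 4.2 (Alternating multiplicative weights).** *There are absolute constants $c,C$ such that, for every $f\in\mathcal F^\omega$ and $n,m,T\ge2$, the updates (3) with uniform initial strategies and $\eta=c/\log^2T$ satisfy*
$$\operatorname{Reg}_T\le C\log(nm)\log^2T.$$

For an integer $r\ge1$, let $\mathcal F^r$ be the class of convex-concave payoffs on products of simplices whose partial derivatives of orders $1,\dots,r$ are bounded by $1$ in absolute value.

**Theorem 4.3 (Lower bounds).** *There are absolute constants $c,C>0$ with the following properties.*

*(i) For all sufficiently large $T$ and every $\eta\in(0,1]$, there are a polynomial $f\in\mathcal F^\omega$ with $n,m\le(\log T)^C$ and initial strategies with $\Lambda_0\le C\log\log T$ for which (3) satisfies*
$$\operatorname{Reg}_T\ge T\operatorname{Gap}(\bar x_T,\bar y_T)\ge\frac{c\log^2T}{(\log\log T)^3}.$$
*If $\eta\ge C(\log\log T)^3/\log^2T$, the right-hand side can be replaced by $\sqrt T$.*

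*(ii) For every $r$, all $T\ge T_0(r)$ and every $\eta\in(0,1]$, there are $f\in\mathcal F^r$ and initial strategies with $\Lambda_0\le C\log T$ for which $T\operatorname{Gap}(\bar x_T,\bar y_T)\ge T^{c/r}$.*

Proposition 4.1 and Theorem 4.3 are proved in Appendix B. On the class in (i), Theorem 3.7 matches the lower bound up to a factor $O((\log\log T)^4)$. The bilinear games in that class admit regret $O(\log T\log\log T)$ by Remark 3.5, so the two settings are separated. The hard games depend on $T$ and $\eta$, and their initial strategies need not be uniform.

# Appendices

## A Full proof of the main theorem

We repeatedly use that shifting the index by $j$ changes a sum $\sum_k$ of bounded terms by $O(|j|)$.

### A.1 Interpolation and growth estimates

For $k\ge L$, let $z_k(\tau)$ be the polynomial of degree at most $2L$ with $z_k(j/L)=z_{k+j}$ for all integers $|j|\le L$. Put $(x_k(\tau),y_k(\tau))=\Phi(z_k(\tau))$.

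**Lemma A.1 (Analytic interpolation).** *There is $c_0=c_0(K,\rho)$ such that, if $L\ge1$ and $\eta L\le c_0$, then for all complex $|\tau|\le2$,*
$$\|z_k(\tau)-z_k\|_*\le\rho/2,\qquad\|\Phi(z_k(\tau))-\Phi(z_k)\|\le\rho/8.$$

*Proof.* By Cauchy's estimate, $\Phi$ is $C$-Lipschitz within distance $\rho/2$ of the real dual space. Write one round of (1) as $z\mapsto z+\eta V(z)$. For small $c_0$, the map $V$ is holomorphic with $\|V\|_*\le K$ on a complex ball of radius $r=r(K,\rho)$ about $z_{k-L}$.

Suppose $\phi$ is holomorphic and bounded by $M$ on the concentric ball of radius $r'\le r$, and let $K\eta<\sigma\le r'$. Schwarz's lemma for $t\mapsto\phi(z+tV(z))-\phi(z)$ on $|t|<\sigma/K$ gives
$$\|\phi(z+\eta V(z))-\phi(z)\|_*\le2K\eta M/\sigma$$
on the ball of radius $r'-\sigma$. Apply this $q\le2L$ times with $\sigma=r/q$, starting from $\phi(z)=z-z_{k-L}$. The $q$-th forward difference of the orbit then satisfies $\|\Delta^qz_{k-L}\|_*\le r(2K\eta q/r)^q$.

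Newton's formula reads $z_k(\tau)=\sum_{q=0}^{2L}\binom{L+L\tau}{q}\Delta^qz_{k-L}$. For $q\ge1$, the binomial coefficient has modulus at most $(5eL/q)^q$. Hence
$$\|z_k(\tau)-z_{k-L}\|_*\le r\sum_{q\ge1}(10eK\eta L/r)^q\le Cc_0.$$
Since $z_k(0)=z_k$, both claims follow for small $c_0$. ∎

Set
$$J=\{1-L,\dots,L\},\qquad W(\tau)=(1+N^2\tau^2)^2.$$
For real arguments, $W(\tau+\tau')\le4W(\tau)W(\tau')$. In particular, $W(j/L)$ and $W((1-j)/L)$ are within a factor $16$ of each other when $L\ge N$.

Part (a) of the next lemma is an analytic form of Markov's inequality and of the grid estimate of Ehlich and Zeller (1964).

**Lemma A.2 (Growth estimates).**

*(a) For each $r>0$ there is $c_r\in(0,1/2]$ with the following property. Let $I$ be $[0,1]$ or $[-1,1]$, and let $\nu\ge1$. Suppose $\phi$ is holomorphic with $|\phi|\le e^\nu M$ within distance $r$ of $I$. Suppose also that $|\phi|\le M$ on a subset of $I$ that comes within $c_r/\nu^2$ of every point of $I$. Then $|\phi|\le4M$ within distance $c_r/\nu^2$ of $I$, and $|\phi'|\le\nu^2M/c_r$ on $I$.*

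*(b) Let $L\ge C_1N^2$ with $C_1$ large. Suppose $\phi$ is holomorphic with $|\phi|\le e^NM$ on $|\tau|\le2$, and $|\phi(j/L)|\le MW(j/L)$ for $j\in J$. Then $|\phi(\tau)|\le64Me^{6N|\tau|}$ on $|\tau|\le2$.*

*Proof.* (a) Let $M'=\max\{M,\sup_I|\phi|\}$. Hadamard's three-circles theorem, applied after the Joukowski map, gives
$$|\phi(\zeta)|\le M'\exp\big(C_r\nu\sqrt{\operatorname{dist}(\zeta,I)}\big)$$
near $I$. For small $c_r$, this is at most $2M'$ within distance $4c_r/\nu^2$ of $I$. Cauchy's estimate gives $|\phi'|\le\nu^2M'/(2c_r)$ on $I$. The density hypothesis then yields $M'\le M+M'/2$, so $M'\le2M$.

(b) Fix $\tau_0\in[-1,1]$ and let $\operatorname{sinc}t=(\sin t)/t$. The function $\phi(\tau)\operatorname{sinc}^4(N(\tau-\tau_0))$ is bounded by $e^{5N}M$ within distance $1$ of $[-1,1]$. Since $(1+t^2)\operatorname{sinc}^2t\le2$ for real $t$, it is bounded by $16MW(\tau_0)$ on the grid. Part (a) gives $|\phi(\tau_0)|\le64MW(\tau_0)$.

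On the upper half of the unit disc, $\phi(\tau)/(1-iN\tau)^4$ is therefore bounded by $64M$ on the diameter and by $e^NM$ on the arc. The harmonic measure of the arc at $\tau$ is $\frac2\pi\arg\frac{1+\tau}{1-\tau}\le2|\tau|$. Subharmonicity of the logarithm of the modulus gives
$$|\phi(\tau)|\le64M(1+N|\tau|)^4e^{2N|\tau|}\le64Me^{6N|\tau|}.$$
The lower half-disc is symmetric, and the case $|\tau|\ge1$ is immediate. ∎

**The weights.** Let $\delta^2\phi(j)=\phi(j+1)-2\phi(j)+\phi(j-1)$. Differentiating Stirling's interpolation formula at $0$ shows that the weights in (2) are given by
$$\sum_j\lambda_j\phi(j)=\sum_{q=0}^{N-1}\frac{(-1)^q(q!)^2}{(2q+1)!}\cdot\frac{\delta^{2q}\phi(0)+\delta^{2q}\phi(1)}2.\tag{A.1}$$
Applying (2) to the Lagrange basis on the nodes $-N,\dots,N$ gives, with $\lambda_{N+1}=0$,
$$\lambda_j-\lambda_{j+1}=\frac{(-1)^{j+1}(N!)^2}{j\,(N-j)!\,(N+j)!}\qquad(1\le j\le N).$$
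These differences alternate in sign and decrease in modulus, so $|\lambda_j|\le1/j$ for $j\ge1$. Together with (A.1), this yields
$$\lambda_j=\lambda_{1-j},\qquad\sum_j\lambda_j=1,\qquad\sum_j(1+|j|)|\lambda_j|\le3N.\tag{A.2}$$

### A.2 Proof of the regret decomposition

*Proof of Lemma 3.4.* Consider the Fenchel coupling
$$\Gamma(z)=F(u)+G(w)-\langle z,\tilde p\rangle+\psi_{\mathcal X}(\tilde x)+\psi_{\mathcal Y}(\tilde y).$$
At $z_k$ it equals $D_{\psi_{\mathcal X}}(\tilde x,x_k)+D_{\psi_{\mathcal Y}}(\tilde y,y_k)$. Thus $\Gamma(z_k)\ge0$ and $\Gamma(z_0)\le\Lambda_0$. Since $\nabla\Gamma=\Phi-\tilde p$, the coupling has a $C$-Lipschitz holomorphic extension and changes by $O(\eta)$ per round.

By Lemma A.1, the function $\phi(t)=D_\Gamma(z_k(t/L),z_k)$ is holomorphic and bounded by $C$ on $|t|\le2L$, and $\phi'(0)=0$. On $|t|\le N$ it differs from its Taylor polynomial of degree $2N$ by at most $C(N/2L)^{2N+1}$. By (2), (A.2) and $L\ge4N$,
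$$\Big|\sum_j\lambda_j(\phi(j)-\phi(j-1))\Big|\le CN\Big(\frac N{2L}\Big)^{2N+1}\le\frac{Ce^{-N}}L\le\frac{C\eta}T.$$
Using (1), this becomes
$$\sum_j\lambda_j\big(\Gamma(z_{k+j})-\Gamma(z_{k+j-1})\big)=-\eta\sum_j\lambda_j\big[\langle g_{k+j-1},x_k-\tilde x\rangle+\langle g'_{k+j-1},y_k-\tilde y\rangle\big]+O(\eta/T).$$

Sum over $k$. By (A.2), the left side telescopes to $\Gamma(z_{L+T})-\Gamma(z_L)+O(\eta N)$, which is at least $-\Lambda_0-C\eta L$. On the right, shift $k$ by $1-j$ and then replace $j$ by $1-j$. We obtain
$$\sum_j\lambda_j\sum_k\big[\langle g_k,x_{k+j}-\tilde x\rangle+\langle g_k',y_{k+j}-\tilde y\rangle\big]\le\frac{\Lambda_0}\eta+CL.\tag{A.3}$$
Now
$$\langle g_k,x_{k+j}-\tilde x\rangle=\ell_k(x_{k+j})-\ell_k(\tilde x)+D_{\ell_k}(\tilde x,x_k)-D_{\ell_k}(x_{k+j},x_k),$$
and similarly for the second player. The left side of (A.3) therefore equals
$$R(\tilde p)-\sum_j\lambda_jB(j)+\sum_j\lambda_j\sum_k\big[f(x_{k+j},y_k)-f(x_{k+1},y_{k+j})\big].$$
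Shifting $k$ turns $f(x_{k+1},y_{k+j})$ into $f(x_{k+1-j},y_k)$. By (A.2), the last double sum is $O(N)$. ∎

### A.3 Proof of the curvature comparison

*Proof of Lemma 3.6.* Put $\mathcal D=L+R(p^*)\ge L$. The constants $C$ below do not depend on $C_1$.

Translate the primal coordinates so that $p^*=0$. Keeping the iterates fixed, subtract from $f$ its linear part at $0$, and redefine $\ell_k,\ell_k',g_k,g_k'$ accordingly. This leaves $B^x$ and $B^y$ unchanged. By first-order optimality at $p^*$, it does not increase $R(p^*)$. Now $f(x,0)\ge0\ge f(0,y)$ on $\mathcal X'\times\mathcal Y'$. Hence the quantities
$$d_k=\langle g_k,x_k\rangle-\ell_k(x_k)=D_{\ell_k}(0,x_k)-f(0,y_k),$$
$$d_k'=\langle g_k',y_k\rangle-\ell_k'(y_k)=D_{\ell_k'}(0,y_k)+f(x_{k+1},0)$$
are nonnegative, and $\sum_k(d_k+d_k')\le\mathcal D$.

**Step 1: Reduction to a weighted maximum.** Define
$$\mu=N^2\mathcal D+\max_{j\in J}\frac{B(j)}{W(j/L)}.$$
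We have $B(j)=b(j/L)$, where
$$b(\tau)=\sum_k\big[D_{\ell_k}(x_k(\tau),x_k)+D_{\ell_k'}(y_k(\tau),y_k)\big].$$
This function is holomorphic and bounded by $CT\le Ce^N$ on $|\tau|\le2$. Lemma A.2(b) gives $|b|\le C\mu$ on $|\tau|\le1/N$. Since $b(0)=b'(0)=0$, it follows that $B(1)\le C\mu(N/L)^2$.

For $1\le q<N$ and $i\in\{0,1\}$, we have $\delta^{2q}B(i)=L^{-2q}b^{(2q)}(\tau)$ for some real $|\tau|\le N/L\le1/(2N)$. By Cauchy's estimate, the $q$-th term of (A.1) for $\phi=B$ is at most $C\mu(q!)^2(2N/L)^{2q}$ in modulus. Consecutive bounds have ratio at most $(2N^2/L)^2\le1/4$. Thus
$$B(1)+\Big|\sum_j\lambda_jB(j)\Big|\le C\mu(N/L)^2.\tag{A.4}$$
It suffices to prove $\mu\le CN^2\mathcal D$.

**Step 2: Rescaling toward the saddle point.** Let $f_a(p)=a^{-2}f(ap)$. Since $f(0)=0$ and $\nabla f(0)=0$, this extends to $a=0$, where it is the quadratic Taylor polynomial of $f$. Define
$$U^x(a,s,\tau)=\sum_k\big[f_a(x,y_k)-\langle g_k,x\rangle\big]_{x=x_k+s(x_k(\tau)-x_k)},$$
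$$U^y(a,s,\tau)=\sum_k\big[-f_a(x_{k+1},y)-\langle g_k',y\rangle\big]_{y=y_k+s(y_k(\tau)-y_k)}.$$
By Lemma A.1, both functions are holomorphic and bounded by $Ce^N$ for $a$ within distance $c$ of $[0,1]$ and $|s|,|\tau|\le2$. We record three facts for $j\in J$.

First, let $a\in(0,1]$. By Assumption 3.2, both functions are convex in $s\in[-1,1]$ at $\tau=j/L$. On this interval,
$$U^x(a,s,j/L)\ge-\mathcal D/a,\qquad U^y(a,s,j/L)\ge-\mathcal D/a.\tag{A.5}$$
Indeed, for $x\in\mathcal X'$, concavity in the second argument and then convexity in the first give
$$f(ax,ay_k)\ge af(ax,y_k)+(1-a)f(ax,0)\ge a\ell_k(ax)\ge a^2\langle g_k,x\rangle-ad_k.$$
Symmetrically, $-f(ax_{k+1},ay)\ge a^2\langle g_k',y\rangle-ad_k'$ for $y\in\mathcal Y'$.

Second, for every $a\in[0,1]$,
$$U^x\Big(a,1,\frac jL\Big)+U^y\Big(a,1,\frac{1-j}L\Big)=B^x(j)+B^y(1-j)+O(\mathcal D).\tag{A.6}$$
At $a=1$, the error term is exactly $-\sum_k(d_k+d_k')$. The part depending on $a$ is $\sum_k[f_a(x_{k+j},y_k)-f_a(x_{k+1},y_{k+1-j})]$, which is $O(L)$ by a shift of index.

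Third, $U^x(0,\cdot,j/L)$ and $U^y(0,\cdot,j/L)$ are quadratics with
$$\partial_s^2U^x(0,s,j/L)\le CN^2\mathcal D,\qquad\partial_s^2U^y(0,s,j/L)\le CN^2\mathcal D.\tag{A.7}$$
To see this, let $\phi(a)=\sum_kf_a(x_{k+1},0)$. Convexity gives $0\le\phi(a)\le\phi(1)/a\le\mathcal D/a$ on $(0,1]$. Lemma A.2(a), with the subset $[c/N^2,1]$, gives $\phi(0)\le CN^2\mathcal D$. The quadratic form $f_0(\cdot,0)$ is positive semidefinite on the span of $\mathcal X$, so
$$\partial_s^2U^x(0,s,j/L)=2\sum_kf_0(x_{k+j}-x_k,0)\le4\sum_k\big[f_0(x_{k+j},0)+f_0(x_k,0)\big]\le8\phi(0)+CL.$$
For $U^y$, use $\phi(a)=-\sum_kf_a(0,y_k)$.

These three facts are symmetric in the two players, so we write the remaining estimates only for $U^x$.

**Step 3: Extension to negative $s$.** For $a\in[c/N^2,1]$, (A.5) and (A.6) give
$$U^x(a,1,j/L)\le B^x(j)+B^y(1-j)+CN^2\mathcal D.$$
The case $j=0$ also bounds $U^x(a,0,\tau)=U^x(a,1,0)$. Convexity supplies an upper bound for $s\in[0,1]$, and (A.5) supplies a lower bound. Lemma A.2(a) in the variable $a$ extends these bounds to $a\in[0,1]$. Hence, for $a,s\in[0,1]$ and $j\in J$,
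$$|U^x(a,0,j/L)|\le C\big(B(1)+N^2\mathcal D\big),\qquad|U^x(a,s,j/L)|\le C\mu W(j/L).\tag{A.8}$$

By Lemma A.2(b), $|U^x(a,s,\tau)|\le C\mu e^{6N|\tau|}$ for $a,s\in[0,1]$ and complex $|\tau|\le2$. Expand $U^x=\sum_qU_q(a,s)\tau^q$. Cauchy's estimate gives $|U_q(a,s)|\le C\mu e^{6Nr}r^{-q}$ for $s\in[0,1]$ and $0<r\le2$.

Because $x_k(\tau)-x_k$ vanishes at $\tau=0$, the coefficient $U_q(a,\cdot)$ is a polynomial of degree at most $q$. By Bernstein's lemma, the maximum modulus of such a polynomial on $|s|\le2$ is at most $11^q$ times its maximum modulus on $[0,1]$. Taking $r=22|\tau|$ and summing over $q$ gives
$$|U^x(a,s,\tau)|\le C\mu e^{132N|\tau|}\qquad(a\in[0,1],\ |s|\le2)$$
for $|\tau|\le1/11$. For larger $|\tau|$, this follows from the bound $Ce^N$.

Now fix $\tau=j/L$ with $j\in J$. Apply Lemma A.2(a) in the variable $s$, using (A.8) and $\nu=1+132N|\tau|$. With $\sigma=c\,W(\tau)^{-1/2}\le1$, we obtain
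$$|U^x(a,-\sigma,\tau)|\le C\mu W(\tau)\qquad(a\in[0,1]).\tag{A.9}$$

**Step 4: Passing to $a=0$.** By (A.9) and Lemma A.2(a), $|\partial_aU^x(a,-\sigma,\tau)|\le CN^2\mu W(\tau)$ on $[0,1]$. Together with (A.5), this gives, for every $a\in(0,1]$,
$$U^x(0,-\sigma,\tau)\ge-\mathcal D/a-CaN^2\mu W(\tau).$$
The choice $a=\sqrt{\mathcal D/(N^2\mu W(\tau))}\le1$ makes the right side $-C\sqrt{N^2\mathcal D\mu W(\tau)}$.

Every quadratic $\phi$ satisfies
$$\phi(1)=\Big(1+\frac1\sigma\Big)\phi(0)-\frac{\phi(-\sigma)}\sigma+\frac{1+\sigma}2\phi''.$$
Apply this to $U^x(0,\cdot,\tau)$ and use (A.7), (A.8) and $N^2\mathcal D\le\mu$:
$$U^x(0,1,\tau)\le CW(\tau)\Big(B(1)+\sqrt{N^2\mathcal D\mu}\Big).$$
The same bound holds for $U^y$. Insert both into (A.6) at $a=0$. Since $B^x,B^y\ge0$ and $J$ is invariant under $j\mapsto1-j$, we conclude that
$$\mu\le CB(1)+C\sqrt{N^2\mathcal D\mu}.$$
By (A.4), the first term is at most $\mu/2$ when $C_1$ is large. Hence $\mu\le CN^2\mathcal D$. ∎

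## B Proofs for the entropy regularizer

All constants in this appendix are absolute, and the parameters are independent of those in Appendix A.

### B.1 Verification of the assumptions

*Proof of Proposition 4.1.* The map $\nabla F$ is the softmax. If $\|\operatorname{Im}u\|_\infty\le1/3$, then $\operatorname{Re}\sum_ie^{u_i}\ge\cos(1/3)\sum_i|e^{u_i}|$. So the softmax is holomorphic there and has $\ell_1$ norm at most $2$.

For real $u,u'$ with $\|u-u'\|_\infty\le1/3$, we have $\nabla F(u')\le e^{2/3}\nabla F(u)\le2\nabla F(u)$ coordinatewise. Thus $2\nabla F(u)-\nabla F(u')\in\Delta_n$. Finally, $\sum_i\tilde x_i\log(\tilde x_i/x_{0,i})\le\log(1/\min_ix_{0,i})$. The second player is treated in the same way. ∎

### B.2 A family of periodic orbits

The construction is based on the function $Y|\xi|^2/X$. It is positively homogeneous of degree one in $(X,\xi)$, so it has no curvature toward the origin, but it is curved along rotations of $\xi$. We build an orbit on which $\xi$ rotates quickly and whose average is near the origin.

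**Proposition B.1.** *There are constants $c_1,N_0,C_2>0$ such that the following holds for all large integers $Q$ and all integers $N\in[N_0,Q]$. Set $\delta=c_1/Q^2$ and $v_0(t)=1/(\delta+t-\delta t^2)$. Let $v$ be real with $\|v-v_0\|_{C^2[0,1]}\le\delta^5$, and let $0<\varepsilon\le Q^{-4C_2N}$.*

*Then there are $n\le Q^C$, initial strategies with entries at least $Q^{-C}$, and a convex-concave payoff $f^\circ=f_{\rm quad}+\varepsilon H$ on $\Delta_n\times\Delta_n$ with these properties.*

1. *The function $f_{\rm quad}$ is a quadratic polynomial with coefficients $O(\log Q/(NQ))$.*
2. *The nonlinear term is*
$$H(x,y)=\frac1{2\pi}\int_0^{2\pi}Y_\sigma(y)\,|\xi_\sigma(x)|^2\,v(X_\sigma(x))\,d\sigma.$$
*Here $X_\sigma,Y_\sigma$ are linear forms with coefficients in $[0,1]$, and $\xi_\sigma$ is a complex linear form with coefficients of modulus at most $Q^{CN}$.*
3. *With stepsize $1$, the iterates (3) are periodic with period at most $Q^5$. Their average over a period has duality gap at least $c\varepsilon Q^{-6}$.*

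*Proof.* Set
$$D=Q^3,\quad M=ND,\quad S=M+D,\quad P=MQ,\quad h=\frac{2\pi}P,\quad\theta=Mh=\frac{2\pi}Q.$$
For a function on the circle, $\hat\phi(q)$ denotes the coefficient of $e^{iq\sigma}$. For a vector $\pi$ on the grid $\mathbb G=h\mathbb Z/2\pi\mathbb Z$, write $\hat\pi(q)=\sum_\varphi\pi(\varphi)e^{-iq\varphi}$.

**Step 1: The orbit.** Actions are pairs $(b,\varphi)$, where $b$ labels a block. The angle $\varphi$ lies in $\mathbb G$ for the first player and in $\mathbb G+h/2$ for the second. Each block has masses $m_b,m_b'$ and a real trigonometric polynomial $\phi_b$ of degree at most $S$. Let $\pi_b\propto e^{\phi_b}$ be the corresponding probability vector on $\mathbb G$. We will realize the $P$-periodic orbit
$$x_k(b,\varphi)=m_b\,\pi_b(\varphi-kh),\qquad y_k(b,\varphi)=m_b'\,\pi_b\big(\varphi-(k+\tfrac12)h\big).\tag{B.1}$$

Block $0$ has $m_0=m_0'=1/2$ and $\phi_0=\lambda\Psi$, where $\lambda=C\log Q$ and $\Psi$ is the normalized Fejér kernel:
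$$\Psi(\sigma)=\Big|\frac1D\sum_{l=0}^{D-1}e^{il\sigma}\Big|^2,\qquad\hat\Psi(l)=\frac{(D-|l|)_+}{D^2}.$$
The numbers $\hat\pi_0(q)$ are real, and
$$\hat\pi_0(q)\ge\tfrac12\quad(|q|<D),\qquad\hat\pi_0(q)\ge Q^{-CN}\quad(|q|\le S).\tag{B.2}$$
For the first bound, note that $\Psi(0)=1$ and $\Psi\le1-c$ outside $|\sigma|\le1/(2D)$. Since $P\le Q^5$, a large constant in $\lambda$ puts mass at least $0.9$ on that arc. For the second bound, all Fourier coefficients of all powers of $\Psi$ are nonnegative. Keeping only the power $j=2N+2$ in the exponential series gives $\hat\pi_0(q)\ge e^{-\lambda}D^{-2j}/j!$.

**Step 2: The nonlinear term.** Let $\chi(\sigma)=\frac12\sum_\varphi\Psi(\sigma-\varphi)\pi_0(\varphi)$. This function is even and takes values in $[0,1/2]$. By (B.2),
$$\hat\chi(0)=\frac1{2D},\qquad\sum_l\hat\chi(l)^2\ge\frac cD.\tag{B.3}$$
Define
$$\Xi(\sigma)=\sum_{|l|<D}\frac{2\hat\chi(l)}{\hat\pi_0(M+l)}e^{i(M+l)\sigma},$$
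$$X_\sigma(x)=\sum_\varphi\Psi(\sigma-\varphi)x(0,\varphi),\qquad\xi_\sigma(x)=\sum_\varphi\Xi(\sigma-\varphi)x(0,\varphi),$$
and define $Y_\sigma(y)$ by the same formula as $X_\sigma(x)$. Property 2 follows from (B.2). Along the orbit,
$$X_\sigma(x_k)=\chi(\sigma-kh),\quad\xi_\sigma(x_k)=\chi(\sigma-kh)e^{iM(\sigma-kh)},\quad Y_\sigma(y_k)=\chi\big(\sigma-(k+\tfrac12)h\big).$$

On $[0,1]$ we have $v_0\ge1/2$, $v_0v_0''-2(v_0')^2=2\delta v_0^3\ge\delta/4$ and $\|v_0\|_{C^2}\le C\delta^{-3}$. Hence $v\ge1/4$ and $vv''-2(v')^2>0$, so $1/v$ is positive and concave. It follows that $|\xi|^2v(X)$ is jointly convex, and $H$ is convex-concave. Since $1/v_0(t)\ge(t+\delta)/2$, direct computation also gives
$$|tv(t)-1|+|t^2v'(t)+1|\le\frac{C\delta}{t+\delta}\qquad(t\in[0,1]).\tag{B.4}$$

**Step 3: The nonlinear term adds energy.** The gradients of $H$ vanish outside block $0$. On that block, rotational symmetry gives
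$$\nabla_xH(x_k,y_k)=\gamma_1\big(\varphi-(k+\tfrac12)h\big),\qquad-\nabla_yH(x_{k+1},y_k)=\gamma_2\big(\varphi-(k+1)h\big)$$
for real trigonometric polynomials $\gamma_1,\gamma_2$. To compute them, put $\chi_+(\sigma)=\chi(\sigma+h/2)$ and
$$a_1=-\chi\chi_+^2v'(\chi_+),\qquad a_2=\chi^2v(\chi),\qquad a_3=\chi\chi_+v(\chi_+).$$
Differentiating $H$ gives, for $|l|<D$,
$$\hat\gamma_1(l)=-\hat\Psi(l)\hat a_1(l),\qquad\hat\gamma_2(l)=-\hat\Psi(l)\hat a_2(l),\qquad\hat\gamma_1(M+l)=\hat\Xi(M+l)e^{i\theta/2}\hat a_3(l).$$
All other coefficients at nonnegative frequencies vanish.

For $1\le q\le S$, define $\Pi(q)=\frac12\hat\pi_0(q)\big(\overline{\hat\gamma_1(q)}+\hat\gamma_2(q)\big)$. Its possibly nonzero values are
$$\Pi(l)=-\hat\chi(l)\big(\overline{\hat a_1(l)}+\hat a_2(l)\big)\quad(1\le l<D),\qquad\Pi(M+l)=\hat\chi(l)e^{-i\theta/2}\overline{\hat a_3(l)}\quad(|l|<D).$$
In particular, $|\Pi|\le C$. With $\omega(t)=(t/2)/\sin(t/2)$, we claim that
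$$\Sigma:=-\sum_{q=1}^S\omega(qh)\operatorname{Re}\Pi(q)\ge\frac{c\theta^2}D.\tag{B.5}$$

If each $a_i$ is replaced by $\chi$, then $\Sigma$ becomes
$$\sum_{|l|<D}\hat\chi(l)^2\big[\omega(lh)-\cos(\theta/2)\,\omega(\theta+lh)\big]-\hat\chi(0)^2.$$
For $N\ge2$, each bracket is at least $1-\cos(\theta/2)\omega(3\theta/2)=\theta^2/32+O(\theta^4)$. By (B.3) and $1/D=o(\theta^2)$, the expression is at least $c\theta^2/D$.

It remains to bound the replacement error. Since $\sqrt\Psi$ is $D$-Lipschitz, we have $\chi\le2\chi_++(Dh)^2$, where $Dh=\theta/N$. So (B.4) gives
$$\|a_i-\chi\|_\infty\le C(\delta+\theta^2/N^2).$$
Bernstein's inequality states that $\|\phi'\|_{L^1}\le S\|\phi\|_{L^1}$ for trigonometric polynomials of degree at most $S$. The Taylor coefficients of $\omega$ are nonnegative, so the Fourier multiplier $\omega(qh)$ has $L^1$ operator norm at most $\omega(Sh)\le2$ on these polynomials. Apply this to $\chi$ and $\chi e^{iM\sigma}$, whose normalized $L^1$ norms equal $1/(2D)$. By Parseval's identity, the replacement error is at most $C(\delta+\theta^2/N^2)/D$. Choosing $c_1$ small and $N_0$ large proves (B.5).

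**Step 4: Balance equations.** For a real matrix $A$ and a number $\kappa>0$ to be chosen, let
$$f_{\rm quad}=y^\top Ax+\kappa\Big|\sum_\varphi x(0,\varphi)e^{-i\varphi}\Big|^2-\varepsilon\hat\gamma_1(0)\sum_\varphi x(0,\varphi)+\varepsilon\hat\gamma_2(0)\sum_\varphi y(0,\varphi).$$
Then $f^\circ$ is convex-concave. The linear terms cancel the zero-frequency parts of $\varepsilon\nabla H$. We take
$$A_{(b',\varphi'),(b,\varphi)}=2\operatorname{Re}\sum_{q=1}^SA^q_{b'b}\,e^{iq(\varphi'-\varphi)}.$$

The orbit (B.1) follows (3) with stepsize $1$ if
$$\log x_{k+1}-\log x_k=-\nabla_xf^\circ(x_k,y_k),\qquad\log y_{k+1}-\log y_k=\nabla_yf^\circ(x_{k+1},y_k).$$
Comparing Fourier coefficients turns these conditions into
$$(A^q)^*\mathsf y=\alpha,\qquad A^q\mathsf x=\beta\qquad(1\le q\le S).\tag{B.6}$$
Here $s_q=2\sin(qh/2)$, and the vectors, which depend on $q$, are
$$\mathsf x_b=m_b\hat\pi_b(q),\qquad\alpha_b=is_q\hat\phi_b(q)-\mathbf 1_{b=0}\Big(\varepsilon\hat\gamma_1(q)+\tfrac\kappa2\hat\pi_0(1)e^{ih/2}\mathbf 1_{q=1}\Big),$$
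$$\mathsf y_b=m_b'\hat\pi_b(q),\qquad\beta_b=-is_q\hat\phi_b(q)+\mathbf 1_{b=0}\,\varepsilon\hat\gamma_2(q).$$

Define $A^q$ to vanish outside row $0$ and column $0$, with
$$A^q_{b0}=\frac{\beta_b}{\mathsf x_0},\quad A^q_{0b}=\frac{\overline{\alpha_b}}{\mathsf y_0}\quad(b\ne0),\qquad A^q_{00}=\frac{\beta_0-\sum_{b\ne0}A^q_{0b}\mathsf x_b}{\mathsf x_0}.\tag{B.7}$$
This satisfies all of (B.6) except possibly $((A^q)^*\mathsf y)_0=\alpha_0$. Since $\mathsf x_0>0$, that equation also holds if $\mathsf y^*\beta=\alpha^*\mathsf x$. Put
$$E_b(q)=\overline{\hat\pi_b(q)}\,\hat\phi_b(q),\qquad\Pi_*=\tfrac14\hat\pi_0(1)^2e^{-ih/2},$$
and note that $\operatorname{Re}\Pi_*\ge c$. The remaining condition becomes
$$is_q\sum_b\big(m_b'E_b(q)-m_b\overline{E_b(q)}\big)=\varepsilon\Pi(q)+\kappa\Pi_*\mathbf 1_{q=1}\qquad(1\le q\le S).\tag{B.8}$$
Block $0$ contributes nothing to the left side, because $E_0$ is real and $m_0=m_0'$.

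**Step 5: Solving the balance equations.** Let $\zeta=Q^{-C_2N}$, so that $\varepsilon\le\zeta^4$, and let $m_*=1/(12S)$. The constants $C$ below do not depend on $C_2$. With real unknowns $t_l,t_l'$, add the following blocks.

- For $1\le l\le S$, one block has $\phi=2\zeta\cos l\sigma$, $m=m_*$ and $m'=m_*+t_l$.
- For $2\le l\le S$, two blocks have $\phi_\pm=2\zeta(\cos\sigma+\cos(l-1)\sigma\pm\sin l\sigma)$ and $m=m'=m_*\pm t_l'$.
- One block has $\phi=0$ and carries each player's remaining mass.

Since $P>3S$, these blocks satisfy $\hat\pi(q)=\hat\phi(q)+\frac12\widehat{\phi^2}(q)+O(\zeta^3)$ for $1\le q\le S$. Let $e_1,\dots,e_S$ be the standard basis vectors. A block of the first kind has real $E=(\zeta^2+O(\zeta^3))e_l$, so it affects only the imaginary part of (B.8).

The two blocks of a pair are reflections of each other, so $E_-=\overline{E_+}$. Together they contribute $-4s_qt_l'\operatorname{Im}E_+(q)$ to the left side of (B.8). The only non-real cubic terms of $E_+$ come from the relation $1+(l-1)=l$. They give
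$$\operatorname{Im}E_+=n_l\zeta^3(e_1+e_{l-1}-e_l)+O(\zeta^4),$$
where $n_2=2$ and $n_l=1$ for $l\ge3$. After division by $-s_q$, the real part of (B.8) is the linear system
$$\frac{\kappa\operatorname{Re}\Pi_*}{s_1}e_1+\sum_{l=2}^S4n_l\zeta^3t_l'\big(e_1+e_{l-1}-e_l+O(\zeta)\big)=-\varepsilon\sum_{q=1}^S\frac{\operatorname{Re}\Pi(q)}{s_q}e_q.$$

The matrix with columns $e_1$ and $e_1+e_{l-1}-e_l$ is triangular, and its inverse has entries of modulus at most $S$. For large $C_2$, the system therefore has a solution with $|\kappa|+\zeta^3\max_l|t_l'|\le Q^C\varepsilon$. The linear functional $e_q\mapsto q$ annihilates each $e_1+e_{l-1}-e_l$. Applying it to the system and using (B.5) gives
$$\frac{\kappa\operatorname{Re}\Pi_*}{s_1}=\frac{\varepsilon\Sigma}h+O(\varepsilon\zeta Q^C)>0.$$
Thus $\kappa>0$, as required. The imaginary part of (B.8) then determines each $t_l$, with $|t_l|\le Q^C\varepsilon/\zeta^2$.

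Since $\varepsilon\le\zeta^4$, all block masses are at least $m_*/2$. Hence all initial probabilities are at least $Q^{-C}$. The number of actions is $O(SP)\le Q^C$.

**Step 6: Coefficient sizes and the gap.** By (B.2) and (B.7),
$$A^q_{b'b}=-\frac{2is_q\lambda\hat\Psi(q)}{\hat\pi_0(q)}\mathbf 1_{b=b'=0}+O(\zeta Q^{CN}).$$
Summing over $q$ shows that, for large $C_2$, the entries of $A$ are $O(\lambda Dh)=O(\log Q/(NQ))$. The other coefficients of $f_{\rm quad}$ are at most $Q^C\varepsilon$ in modulus. This proves property 1.

The period averages $\bar x,\bar y$ are uniform within each block. Hence $A\bar x=0$ and $\xi_\sigma(\bar x)=0$, so
$$f^\circ(\bar x,y)=\text{const}-\frac{\varepsilon\hat a_2(0)}D\sum_\varphi y(0,\varphi).$$
By (B.3) and $v\ge1/4$, we have $\hat a_2(0)\ge c/D$. The second player therefore gains at least $c\varepsilon/D^2$ by moving its mass out of block $0$. This proves property 3. ∎

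### B.3 Proof of the lower bounds

*Proof of Theorem 4.3.* Consider first the payoff that equals the first coordinate of $x\in\Delta_2$. From uniform initial strategies,
$$T\operatorname{Gap}(\bar x_T,\bar y_T)=\sum_{k=1}^T\frac1{1+e^{\eta k}}\ge c\min\{T,1/\eta\}.\tag{B.9}$$
This handles small stepsizes.

For larger stepsizes, use $f=f^\circ/\eta$ with $f^\circ$ from Proposition B.1. With stepsize $\eta$, this payoff generates the same periodic orbit. Each averaged strategy is within $2Q^5/T$ of its period average in $\ell_1$. If $\eta\le1$ and $\|\nabla f\|_\infty\le1$, it follows that
$$T\operatorname{Gap}(\bar x_T,\bar y_T)\ge c\varepsilon Q^{-6}T-4Q^5.\tag{B.10}$$
These instances have $n\le Q^C$ and $\Lambda_0\le C\log Q$.

(i) Take $N=Q$. The function $v_0$ has one pole in $[-\delta,-\delta/2]$ and one beyond $1/\delta$. It is therefore holomorphic and bounded by $C/\delta$ in the Bernstein ellipse of $[0,1]$ with parameter $1+c\sqrt\delta$. Its $j$-th Chebyshev coefficient is thus at most $C\delta^{-1}(1+c\sqrt\delta)^{-j}$ in modulus, while the $j$-th Chebyshev polynomial has $C^2$ norm $O(j^4)$. Truncation gives an admissible polynomial $v$ of degree $O(\delta^{-1/2}\log(1/\delta))=O(Q\log Q)$.

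Then $H$ is a real polynomial. By Bernstein's lemma applied to $v$ and $v'$, we have $\|\nabla H\|_\infty\le Q^{CQ}$ at all complex points within distance $1$ of $\Delta_n\times\Delta_n$. Choose $\varepsilon=Q^{-C_3Q}$ with $C_3$ large. At these points,
$$\|\nabla f^\circ\|_\infty\le\eta_0:=\frac{C\log Q}{Q^2},$$
so $f\in\mathcal F^\omega$ whenever $\eta\ge\eta_0$.

Set $Q=\lfloor c\log T/\log\log T\rfloor$, with $c$ small enough that $\varepsilon Q^{-6}\ge T^{-1/4}$. Then $\eta_0=\Theta((\log\log T)^3/\log^2T)$. For $\eta\in[\eta_0,1]$ and large $T$, the right side of (B.10) is at least $\sqrt T$. For $\eta<\eta_0$, use (B.9).

(ii) Take $N=\lceil N_0\rceil$ and $v=v_0$. For $Q$ large in terms of $r$, all partial derivatives of $H$ of order at most $r$ are bounded by $Q^{Cr}$ on $\Delta_n\times\Delta_n$. With $\varepsilon=Q^{-C_3r}$ and $C_3$ large, we have $f\in\mathcal F^r$ whenever $\eta\ge\eta_0:=C\log Q/Q$.

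Set $Q=\lfloor T^{2c/r}\rfloor$ with $c$ small. For $\eta\in[\eta_0,1]$ and $T\ge T_0(r)$, the right side of (B.10) is at least $\sqrt T$. For $\eta<\eta_0$, the right side of (B.9) is at least $T^{c/r}$. ∎
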